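# Efficient aggregation of any number of sample means using estimated variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $G$ studies of size $n$, each reporting a sample mean and a sample variance, with unknown error distributions that vary across studies. This paper finds how precisely any procedure can combine these reports, however fast $G$ grows. There are three contributions. First, the minimax variance for the overall mean has exactly four plateaus, separated by transitions at $G\asymp n$, $n^3$ and $n^5$. Each plateau solves an explicit variational problem and is attained by a feasible estimator, with standard Gaussian inference under homogeneity and normal heterogeneity. Second, the power envelope of homogeneity tests is derived and attained. Its transitions are at $G\asymp n^2$ and $n^4$. Third, for every $n\ge7$, a mean and a variance support exactly five linearly independent unbiased estimating functions. These five suffice for efficiency once $G/n^5$ diverges.

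## 1 Introduction

Meta-analyses, distributed computations and mean-group panel estimators all combine many subsample estimates. Each estimate usually comes with a standard error, which is used to weight it. When the data are skewed, an estimate is correlated with its standard error. The resulting bias does not average out across subsamples.

Guerre and Wang (2026) study this interaction for $G$ general estimators computed from subsamples of size about $n$. They show that adaptive inverse-variance weights are optimal among weighted averages, and that a version of the Cochran (1937) test is valid. Their conditions allow at best $G=o(n)$. This leaves open what the reported standard errors are worth when there are more estimators, and how they should then be used.

The present paper answers these questions for Cochran's original problem of combining sample means, without normal errors. The answer is simplest under homogeneity. Let $f$ be the density of the subsample variances. The smallest asymptotic variance of $\sqrt{nG}(\widehat\theta-\theta)$ that any procedure can guarantee is the minimum of the following criterion over weight functions $w$ with $\int wf=1$.

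| Number of studies | Criterion |
|---|---|
| $G\ll n$ | $\int sw^2f$ |
| $n\ll G\ll n^3$ | $\int\left(sw^2+\frac32s^3w'^2\right)f$ |
| $n^3\ll G\ll n^5$ | $\int\left(sw^2+\frac32s^3w'^2+\frac56s^5w''^2+\frac5{28}s^7w'''^2+\frac{81}{4480}s^9w''''^2\right)f$ |
| $n^5\ll G$ | the previous criterion, with $w$ restricted to quadratic polynomials |

The first row gives inverse-variance weights. The last row holds however large $G$ is, and still improves on equal weights.

Three strands of the literature are related to this result. The first concerns normal errors and goes back to Cochran (1937, 1954) and Neyman and Scott (1948). See Lindsay (1983) and Bickel and Klaassen (1986) for efficiency in the associated mixture models. Means and variances are independent under normality, so the bias studied here is absent.

The second strand documents the bias due to estimated weights, and often favours equal or sample-size weights. See Altonji and Segal (1996) for moment estimation, and Hamman et al. (2018) and Bakbergenuly et al. (2020) for meta-analysis. These works compare particular procedures, mostly by simulation.

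The third strand relaxes growth conditions by using more information. Gu and Chen (2023) reach $G=o(n^2)$ by splitting each subsample. In likelihood models, Waterman and Lindsay (1996), Li et al. (2003) and Bonhomme et al. (2026) project scores off higher-order nuisance directions. With sample splitting, the last paper allows $G$ to be any given power of $n$. The projection idea is also used here. However, there is no likelihood and the subsamples cannot be split, so each correction has a first-order cost in variance.

To our knowledge, the last three rows of the table, the corresponding power envelopes and the classification of unbiased estimating functions are new. The setting is narrower than that of Guerre and Wang (2026), since it has scalar means and equal subsample sizes. In exchange, optimality is among all procedures and $G$ is unrestricted. The lower bounds also apply to any larger model that contains this one.

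Section 2 describes the framework and the procedures, and Section 3 lists the assumptions. Section 4 states the results. Section 5 gives an example and Section 6 concludes. The proofs are in the Appendix.

## 2 Reports, heterogeneity and corrected weights

**Subsamples and reports.** For $g=1,\dots,G$ and $i=1,\dots,n$, let
$$X_{gi}=\theta+\delta_g+e_{gi},\qquad N=nG .$$
Given a centered distribution $F_g$, the errors $e_{g1},\dots,e_{gn}$ are i.i.d. from $F_g$. Each $F_g$ is drawn from an unknown law $\Pi$, and its variance $\Omega_g$ has density $f$. The deviation $\delta_g$ is centered, has variance $\Sigma$, and is independent of $F_g$ and of the errors. The groups are i.i.d. Put $\lambda=n\Sigma$, so that homogeneity is $\lambda=0$.

Group $g$ reports only
$$\widehat\theta_g=\frac1n\sum_iX_{gi},\qquad \widehat\Omega_g=\frac1{n-1}\sum_i(X_{gi}-\widehat\theta_g)^2 .$$
A *procedure* is any measurable function of the $G$ reports. Except in Theorem 4.2, both $n$ and $G=G_n$ diverge.

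With $Y_g=n^{-1/2}\sum_ie_{gi}$ and $U_g=n^{-1}\sum_ie_{gi}^2$, it holds that
$$T_g:=\sqrt n(\widehat\theta_g-\theta)=Y_g+\sqrt n\,\delta_g,\qquad U_g=\widehat\Omega_g+\frac{Y_g^2-\widehat\Omega_g}{n}.\tag{1}$$

**Corrected weights.** Let $Z$ be standard normal and let $\phi_s$ be the $\mathcal N(0,s)$ density. Define Hermite polynomials by $\sum_jH_j(y;s)t^j/j!=\exp(ty-st^2/2)$. They are orthogonal under $\phi_s$, with squared norms $j!\,s^j$.

Weighting by a function $w$ of the variance corresponds to the estimating function $w(u)y$. Its corrected version of level $k\in\{0,1,2,3\}$ is
$$\psi_{k,w}(y,u)=\sum_{j=0}^{J_k}\frac{c_j}{(2j+1)!}\,w^{(j)}(u)\,H_{2j+1}(y;u),\tag{2}$$
where
$$(c_0,\dots,c_4)=(1,3,10,30,81),\qquad (J_0,J_1,J_2,J_3)=(0,1,4,4).$$
For instance, $\psi_{1,w}=w(u)y+\frac12w'(u)(y^3-3uy)$. This recalls the skewness corrections of Johnson (1978) and Hall (1992), but it needs no estimate of skewness.

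Let $\mathcal W_k$ be the set of all polynomials for $k\le2$, and the set of polynomials of degree at most two for $k=3$. Define
$$\mathcal V_k(w)=\sum_{j=0}^{J_k}\frac{c_j^2}{(2j+1)!}\int(s+\lambda)^{2j+1}w^{(j)}(s)^2f(s)\,ds,$$
$$V_k=\inf\Big\{\mathcal V_k(w):w\in\mathcal W_k,\ \int wf=1\Big\}.\tag{3}$$
For $\lambda=0$, these are the four problems of the Introduction. The inverse-variance bound is $V_0=[\int(s+\lambda)^{-1}f]^{-1}$. The equal-weight estimator $\widehat\theta_{EW}=G^{-1}\sum_g\widehat\theta_g$ has variance $V_{EW}/N$, where $V_{EW}=\int(s+\lambda)f$.

**Feasible estimators.** For a polynomial $\psi(y,u)$, define the polynomial
$$\psi^{[n]}(y,v;\lambda)=\exp\Big(-\frac\lambda2\partial_y^2\Big)\Big[\psi\Big(y,\,v+\frac{y^2-v}n\Big)\Big].$$
The operator is a finite sum and undoes convolution with $\phi_\lambda$. If $\delta_g$ is normal, (1) therefore gives the exact identity
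$$\mathbb E\,\psi^{[n]}(T_g,\widehat\Omega_g;\lambda)=\mathbb E\,\psi(Y_g,U_g).\tag{4}$$

Put $\widehat T_g=\sqrt n(\widehat\theta_g-\widehat\theta_{EW})$ and $\widehat\lambda=\max\{0,G^{-1}\sum_g(\widehat T_g^2-\widehat\Omega_g)\}$. Up to scale and truncation, $\widehat\lambda$ is the heterogeneity estimator of Cochran (1954) and Guerre and Wang (2026).

Fix a degree $D\ge2$. Solve (3) over the elements of $\mathcal W_k$ of degree at most $D$, replacing $\lambda$ by $\widehat\lambda$ and $f(s)ds$ by the empirical law of the $\widehat\Omega_g$. This only requires solving a linear system. Call the solution $\widehat w$ and the minimum $\widehat V_k$, with any convention if the system is singular. The proposed estimator is
$$\widehat\theta_{(k)}=\widehat\theta_{EW}+\frac1{G\sqrt n}\sum_{g=1}^G\psi^{[n]}_{k,\widehat w}(\widehat T_g,\widehat\Omega_g;\widehat\lambda).\tag{5}$$

**Homogeneity tests.** For $k\in\{0,1,2\}$, define
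$$\chi_{k,w}(y,u)=w(u)H_2(y;u)-\frac{\mathbb I(k\ge1)}{40}\,w''(u)H_6(y;u),$$
$$\mathcal S_k(w)=\int\Big(2s^2w^2+\frac9{20}\,\mathbb I(k\ge1)\,s^6w''^2\Big)f .$$
Let $S_k$ be the infimum of $\mathcal S_k(w)$ subject to $\int wf=1$. It is taken over all polynomials for $k\le1$, and over affine functions for $k=2$. Let $\widehat w$ and $\widehat S_k$ solve the empirical problem with degree at most $D$, and set
$$\widehat Q_k=(G\widehat S_k)^{-1/2}\sum_{g=1}^G\chi^{[n]}_{k,\widehat w}(\widehat T_g,\widehat\Omega_g;0).$$
The test rejects if $\widehat Q_k\ge q_\alpha$ or $\widehat\lambda\ge G^{-1/4}$, where $\mathbb P(Z\ge q_\alpha)=\alpha$. The second clause only serves to catch distant alternatives.

## 3 Main assumptions

Fix an interval $I=[\underline s,\overline s]$ with $0<\underline s<\overline s<\infty$, and a constant $\kappa\ge3$.

**Assumption He.** *The deviations $\delta_g$ are $\mathcal N(0,\lambda/n)$, with $0\le\lambda\le\kappa$.*

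**Assumption E.** *Almost surely, $\int\exp(|x|/\sqrt{\Omega_g})\,dF_g(x)\le\kappa$.*

**Assumption V.** *The density $f$ vanishes outside $I$. On $I$, it is continuous and strictly larger than $1/\kappa$.*

Let $\mathcal D_\kappa$ be the class of all $(\theta,\lambda,\Pi)$ satisfying these assumptions. Let $\mathcal D_\kappa(f,\lambda)$ be the subclass with given $f$ and $\lambda$.

**Heterogeneity.** Assumption He is the usual random-effects model, as in DerSimonian and Laird (1986). It covers homogeneity and moderate heterogeneity, which is where weights matter: $V_0/V_{EW}\to1$ when $\lambda\to\infty$. Theorem 4.4(iii) shows what happens when normality of $\delta_g$ is dropped.

**Errors and variances.** The errors may be skewed or discrete, and their shape may depend on their variance in any way. Assumption E only serves to bound moments. The efficiency bounds do not depend on $\kappa$. The least favourable errors are normal variables plus arbitrarily small bounded terms, so the results are not driven by heavy tails.

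## 4 Main results

The central statements are Theorem 4.4 on estimation and Theorem 4.6 on testing. Proposition 4.1 first computes the bias of the corrected weights, and Theorem 4.2 shows when it can be removed exactly. Proposition 4.3 then gives feasible inference.

### 4.1 The bias of corrected weights

**Proposition 4.1.** *Let $w$ be a polynomial. Uniformly over $\mathcal D_\kappa$,*
$$\mathbb E\,\psi_{k,w}(Y_g,U_g)=O(n^{-k-1/2})\ \text{ for }k=0,1,2,\qquad \mathbb E\,\chi_{k,w}(Y_g,U_g)=O(n^{-k-1})\ \text{ for }k=0,1.$$
*Moreover, $\mathbb E\,\psi_{3,w}(Y_g,U_g)=0$ if $w$ has degree at most two, and $\mathbb E\,\chi_{2,w}(Y_g,U_g)=0$ if $w$ is affine. These two identities hold for every $n$ and every centered error law with five moments.*

### 4.2 Exactly unbiased estimating functions

The functions $\psi_{3,w}$ and $\chi_{2,w}$ in the last part of Proposition 4.1 span the same space as
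$$y,\qquad y^2-u,\qquad y(y^2-u),\qquad u(y^2-u),\qquad y(y^2-u)(y^2-3u).\tag{6}$$
There are no other unbiased functions, polynomial or not.

**Theorem 4.2.** *Fix $n\ge7$, and let $\psi$ be a Borel function on $\{(y,u):u>y^2/n\}$. Suppose that $\psi(Y_g,U_g)$ is integrable with mean zero for every centered error law having a smooth, compactly supported density. Then $\psi$ is almost everywhere a linear combination of the five functions (6).*

Hoeffding (1977) characterises the symmetric unbiased estimators of zero based on the whole subsample. They form an infinite-dimensional space. Theorem 4.2 shows that five dimensions remain when only the mean and the variance are reported.

### 4.3 Inference with many estimators

Let $V_{k,D}$ be the value of (3) over polynomials of degree at most $D$. It decreases to $V_k$ as $D$ grows, and $V_{3,D}=V_3$.

**Proposition 4.3.** *Suppose that $k\le2$ and $G=o(n^{2k+1})$, or that $k=3$ and $G$ diverges at any rate. For fixed $D$, and uniformly over $\mathcal D_\kappa$,*
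$$\sqrt{N/\widehat V_k}\,\big(\widehat\theta_{(k)}-\theta\big)\xrightarrow{d}\mathcal N(0,1),\qquad \widehat V_k-V_{k,D}=o_{\mathbb P}(1).$$
*The same holds if $D=D_n$ diverges slowly enough.*

Hence $\widehat\theta_{(k)}\pm q_{\alpha/2}(\widehat V_k/N)^{1/2}$ is a uniformly valid confidence interval. For $k=3$, it needs neither a tuning parameter nor an upper bound on $G$.

### 4.4 The efficiency bound

Let $\ell\ge0$ be a bounded, lower semicontinuous loss that is a nondecreasing function of $|x|$. Examples are $\min(x^2,C)$ and $\mathbb I(|x|>C)$. Define the minimax risk
$$R_n(f,\lambda)=\inf_{\check\theta}\ \sup_{\mathcal D_\kappa(f,\lambda)}\mathbb E\,\ell\big(\sqrt N(\check\theta-\theta)\big).$$
The infimum is over all procedures, including those that use $f$ and $\lambda$.

**Theorem 4.4.** *Fix $f$ and $\lambda$ as in Section 3, and let $k\in\{0,1,2,3\}$.*

*(i) If $G/n^{2k-1}\to\infty$, then $\liminf R_n(f,\lambda)\ge\mathbb E\,\ell(V_k^{1/2}Z)$.*

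*(ii) If $G=o(n^{2k+1})$ or $k=3$, then the maximal risk of $\widehat\theta_{(k)}$, with $D_n$ diverging slowly, converges to $\mathbb E\,\ell(V_k^{1/2}Z)$.*

*Consequently, $R_n(f,\lambda)\to\mathbb E\,\ell(V^{1/2}Z)$, where*
$$V=\begin{cases}V_0&\text{if } G\ll n,\\ V_1&\text{if } n\ll G\ll n^3,\\ V_2&\text{if } n^3\ll G\ll n^5,\\ V_3&\text{if } n^5\ll G.\end{cases}$$

*(iii) Let $\lambda>0$, and enlarge the class by allowing $\delta_g$ any centered law with variance $\Sigma=\lambda/n$ and $\mathbb E\exp(|\delta_g|/\sqrt\Sigma)\le\kappa$. If $G/n^5\to\infty$, the minimax risk converges to $\mathbb E\,\ell(V_{EW}^{1/2}Z)$, and equal weights attain it.*

**Origin of the transitions.** Give the $j$th error cumulant the order $j-2$. A product of cumulants of total order $m$ moves the law of a report by $n^{-m/2}$, while $G$ reports detect changes of size $G^{-1/2}$. The product therefore becomes a nuisance parameter when $G$ exceeds $n^m$. It then imposes one differential equation on the Hermite coefficients of the influence function.

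Only odd orders matter for $\theta$. At orders one and three, each equation can be solved by adding one Hermite term, which gives (2). At order five, the system is overdetermined and forces $w'''=0$. The remaining functions are exactly unbiased, so there is no further transition.

The next result shows that all three transitions occur, and bounds their size.

**Proposition 4.5.** *For every $f$ and $\lambda$ as in Section 3,*
$$V_0<V_1<V_2<V_3<V_{EW},\qquad V_1\le\frac52V_0,\qquad V_2\le\frac{2381}{105}V_0 .$$
*As $I$ and $f$ vary, both constants are best possible and $V_3/V_0$ is unbounded.*

Thus, up to $G=o(n^5)$, estimating the weights costs at most a universal factor. Beyond $n^5$, no such factor exists.

### 4.5 Testing for homogeneity

Let $\Phi$ be the standard normal distribution function. Say that a test has *asymptotic level $\alpha$* if its maximal rejection probability over $\mathcal D_\kappa\cap\{\lambda=0\}$ has upper limit at most $\alpha$. For $h>0$, its *guaranteed power* is its minimal rejection probability over $\mathcal D_\kappa(f,h/\sqrt G)$. These alternatives have $\Sigma=h/(n\sqrt G)$.

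**Theorem 4.6.** *Fix $f$ and $h>0$, and let $k\in\{0,1,2\}$.*

*(i) If $G/n^{2k}\to\infty$, the guaranteed power of any test of asymptotic level $\alpha$ has upper limit at most $\Phi(hS_k^{-1/2}-q_\alpha)$.*

*(ii) If $G=o(n^{2k+2})$ or $k=2$, the test based on $\widehat Q_k$, with $D_n$ diverging slowly, has asymptotic level $\alpha$. Its guaranteed power converges to $\Phi(hS_k^{-1/2}-q_\alpha)$.*

*(iii) $S_0<S_1<S_2$.*

The power envelope therefore drops at $G\asymp n^2$ and $G\asymp n^4$, and nowhere else. The test based on $\widehat Q_2$ is valid for any diverging number of groups.

## 5 An illustration

Let $\lambda=0$ and let $f$ be uniform on $I$. Put $L=\log(\overline s/\underline s)$ and $\beta=\sqrt{5/3}$. The Euler equation for $V_1$ is $sw-\frac32(s^3w')'=\text{const}$, with $w'=0$ at both endpoints. Its solution is a combination of $s^{-1}$ and $s^{-1\pm\beta}$, which gives
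$$V_0=\frac{\overline s-\underline s}{L},\qquad V_1=\frac52\,\frac{\overline s-\underline s}{L+3\beta^{-1}\tanh(\beta L/2)} .$$
The bound $V_3$ follows from a $3\times3$ linear system.

For $I=[0.01,1]$, these formulas give
$$V_0=0.215,\qquad V_1=0.358,\qquad V_3=0.486,\qquad V_{EW}=0.505.$$
About half of the variance reduction from weighting survives the first transition. Less than a tenth survives the last one.

## 6 Concluding remarks

Reported variances lose their value in finitely many steps as studies accumulate. The steps occur at $n$, $n^3$ and $n^5$ for estimating the mean, and at $n^2$ and $n^4$ for testing homogeneity. After the last step, the five moment conditions (6) are enough for efficiency.

Some questions remain open. When $G$ is exactly of one of these five orders, the theorems place the bound between the two adjacent plateaus but do not give its value. The results are asymptotic, and the finite-sample behaviour of the high-degree corrections has not been examined. Unequal subsample sizes, vector parameters and nonlinear estimators would need further work.

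## References

Altonji, J. G. and Segal, L. M. (1996). Small-sample bias in GMM estimation of covariance structures. *Journal of Business and Economic Statistics* 14, 353–366.

Bakbergenuly, I., Hoaglin, D. C. and Kulinskaya, E. (2020). Estimation in meta-analyses of mean difference and standardized mean difference. *Statistics in Medicine* 39, 171–191.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Bickel, P. J. and Klaassen, C. A. J. (1986). Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Advances in Applied Mathematics* 7, 55–69.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cochran, W. G. (1937). Problems arising in the analysis of a series of similar experiments. *Supplement to the Journal of the Royal Statistical Society* 4, 102–118.

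Cochran, W. G. (1954). The combination of estimates from different experiments. *Biometrics* 10, 101–129.

DerSimonian, R. and Laird, N. (1986). Meta-analysis in clinical trials. *Controlled Clinical Trials* 7, 177–188.

Gu, J. and Chen, S. X. (2023). Distributed statistical inference under heterogeneity. *Journal of Machine Learning Research* 24(387), 1–57.

Guerre, E. and Wang, Y. (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

Hall, P. (1992). On the removal of skewness by transformation. *Journal of the Royal Statistical Society B* 54, 221–228.

Hamman, E. A., Pappalardo, P., Bence, J. R., Peacor, S. D. and Osenberg, C. W. (2018). Bias in meta-analyses using Hedges' d. *Ecosphere* 9, e02419.

Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Annals of Statistics* 5, 278–291.

Johnson, N. J. (1978). Modified t tests and confidence intervals for asymmetrical populations. *Journal of the American Statistical Association* 73, 536–544.

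Li, H., Lindsay, B. G. and Waterman, R. P. (2003). Efficiency of projected score methods in rectangular array asymptotics. *Journal of the Royal Statistical Society B* 65, 191–208.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics* 11, 486–497.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

## Appendix: Proof section

Throughout, $\varepsilon=n^{-1/2}$. The constants $C$ and $c$ are positive and may change between occurrences. The index $g$ is dropped when possible, and $C_c^\infty(I)$ denotes the smooth functions with compact support in the interior of $I$.

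### A.1 Proof of Proposition 4.1

**A family of differential operators.** Define polynomials $P_j(t,r)$ by
$$\sum_{j\ge0}P_j(t,r)z^j=\exp\{tz+(r-t^2/2)z^2\}.$$
Then $P_0=1$, $P_1=t$, $P_2=r$, and
$$P_3=rt-\frac{t^3}3,\qquad P_4=\frac{r^2}2-\frac{t^4}{12},\qquad P_5=\frac{r^2t}2-\frac{rt^3}3+\frac{t^5}{20},$$
$$P_6=\frac{r^3}6-\frac{rt^4}{12}+\frac{t^6}{45},\qquad P_7=\frac{r^3t}6-\frac{r^2t^3}6+\frac{rt^5}{20}-\frac{t^7}{252}.$$

Give $t$ and $y$ weight one, and $r$ and $u$ weight two. Then $P_j$ is homogeneous of weight $j$. For a multi-index $\mathbf m=(m_3,m_4,\dots)$, write $P^{\mathbf m}=\prod_{j\ge3}P_j^{m_j}$ and $\mathbf m!=\prod_jm_j!$. The *order* of $\mathbf m$ is $|\mathbf m|=\sum_j(j-2)m_j$. As a function of $t$, $P^{\mathbf m}$ has the parity of $|\mathbf m|$.

A polynomial $P=\sum\pi_{il}t^ir^l$ acts on a sequence of functions $\Psi=(\Psi_0,\Psi_1,\dots)$ by
$$P\Psi=\sum_{i,l}\pi_{il}\Psi_i^{(l)} .$$

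Put $w=\Psi_1$. The following equivalences hold, each one given those above it:
$$\begin{array}{lll}
\text{order 1:}&P_3\Psi=0&\iff\ \Psi_3=3w',\\
\text{order 3:}&P_5\Psi=0&\iff\ \Psi_5=20(1-\frac12)w''=10w'',\\
&P_3P_4\Psi=0&\iff\ \Psi_7=3\Psi_5'=30w''',\\
&P_3^3\Psi=0&\iff\ \Psi_9=27(3-10+10)w''''=81w'''',\\
\text{order 5:}&P_7\Psi=0&\iff\ (\frac16-\frac12+\frac12-\frac{30}{252})w'''=\frac1{21}w'''=0 .
\end{array}\tag{A.1}$$

Next put $w=\Psi_2/2$, and suppose that $\Psi_0$ is constant. In the same way,
$$\begin{array}{lll}
\text{order 2:}&P_4\Psi=0&\iff\ \Psi_4=0,\\
&P_3^2\Psi=0&\iff\ \Psi_6=-18w'',\\
\text{order 4:}&P_6\Psi=0&\iff\ w''=0 .
\end{array}\tag{A.2}$$
The two lists contain all the $P^{\mathbf m}$ of orders one, two and three. They remain true for distributional derivatives.

**An exact bias formula.** Write a polynomial as $\psi(y,u)=\sum_i\Psi_i(u)H_i(y;u)/i!$. Condition on an error law with variance $s$ and moments $\mu_j$. Then
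$$\mathbb E\,\psi(Y,U)=\Big[\Big(1+\varepsilon^2sr+\sum_{j\ge3}\varepsilon^j\mu_jP_j\Big)^n\Psi\Big](0).\tag{A.3}$$
By linearity, it suffices to check this for $\psi=H_i(y;u)u^l/(i!\,l!)$. This $\psi$ is the coefficient of $t^ir^l$ in $\exp\{ty+(r-t^2/2)u\}$. By independence of the errors, both sides of (A.3) then equal the coefficient of $t^ir^l$ in the formal series $(\sum_j\varepsilon^j\mu_jP_j)^n$.

In the multinomial expansion of (A.3), the coefficient of $r^lP^{\mathbf m}$ is $O(\varepsilon^{|\mathbf m|})$. Only the finitely many terms whose weight does not exceed that of $\psi$ contribute. Hence $\mathbb E\psi=O(\varepsilon^j)$ whenever $P^{\mathbf m}\Psi\equiv0$ for all $|\mathbf m|<j$.

**Conclusion.** For $\psi_{k,w}$, all even orders vanish by parity. By (A.1), order one vanishes if $k\ge1$, and order three vanishes if $k\ge2$. For $\chi_{k,w}$, all odd orders vanish by parity, and $\Psi_0=0$. By (A.2), order two vanishes if $k\ge1$. This gives the stated rates.

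If $w$ has degree at most two, $\psi_{3,w}$ has weight at most five, so only orders up to three can contribute. If $w$ is affine, $\chi_{2,w}$ has weight at most four, so only orders up to two can contribute. Both expectations are therefore zero. $\Box$

### A.2 Proof of Theorem 4.2

Put $\Gamma(x)=(x,x^2)$ and $\mathcal O_m=\{u>y^2/m\}$. After rescaling the errors, $(Y,U)=\sum_i\Gamma(x_i)$. For $m\ge2$, the map $x\mapsto\sum_{i\le m}\Gamma(x_i)$ is a submersion from $\mathbb R^m$ minus the diagonal onto $\mathcal O_m$. By hypothesis, $\widetilde\psi(x)=\psi(\sum_i\Gamma(x_i))$ is locally integrable on $\mathbb R^n$. Hence $\psi$ is locally integrable on $\mathcal O_n$.

**Polarisation.** Let $\mathcal A=\{\varphi\in C_c^\infty(\mathbb R):\int x\varphi(x)dx=0\}$. Then
$$\int\widetilde\psi(x)\prod_{i=1}^n\varphi_i(x_i)\,dx=0\qquad\text{for all }\varphi_1,\dots,\varphi_n\in\mathcal A.\tag{A.4}$$
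For nonnegative $\varphi_i$, apply the hypothesis to densities proportional to $\sum_ia_i\varphi_i$ with $a_i>0$, and take the coefficient of $a_1\cdots a_n$. The general case follows because each element of $\mathcal A$ is a difference of two nonnegative ones.

**Smoothing.** Take for $\varphi_6,\dots,\varphi_n$ even densities with disjoint supports in $[-\sigma,\sigma]$. Since $n-5\ge2$, the variable $\sum_{i\ge6}\Gamma(x_i)$ then has a smooth density $k_\sigma$ with compact support in $\mathcal O_{n-5}$. Put
$$\psi_\sigma(z)=\int\psi(z+z')k_\sigma(z')\,dz'.$$
Because $\overline{\mathcal O}_5+\mathcal O_{n-5}\subset\mathcal O_n$, this function is smooth near $\overline{\mathcal O}_5$. Also, $\psi_\sigma\to\psi$ in $L^1_{loc}(\mathcal O_2)$ as $\sigma\to0$.

By (A.4) and mollification with an even kernel, $\psi_\sigma(\sum_{i\le5}\Gamma(x_i))$ is annihilated by every tensor product of five compactly supported distributions that annihilate the function $x$. We use two kinds:
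$$\varphi\mapsto\varphi^{(j)}(0)/j!\quad(j\ne1),\qquad\qquad \varphi\mapsto\varphi(a)-a\varphi'(0)\quad(a\in\mathbb R).$$
In this proof, read $t$ as $\partial_y$ and $r$ as $\partial_u+\partial_y^2/2$. A distribution of the first kind then maps $x\mapsto\psi_\sigma(z+\Gamma(x))$ to $P_j\psi_\sigma(z)$.

**The smoothed function is a polynomial.** Let $\mathcal B_m$ be the span of the products of $m$ polynomials $P_j$ with $j\ne1$, where $P_0=1$ is allowed.

The polynomials $r^3$, $rP_4$, $P_6$, $P_3^2$ form a basis in weight six. The polynomials $r^2P_3$, $rP_5$, $P_3P_4$, $P_7$ form a basis in weight seven, by the computation in (A.1). Multiplying these by $r$ and adding $P_4^2$ and $P_3^3$ gives bases in weights eight and nine. Hence $\mathcal B_3$ contains all homogeneous polynomials of weights 6 and 7, and $\mathcal B_4$ contains those of weights 6 to 9.

Now use zero, one and two distributions of the second kind. For homogeneous $P$, this gives successively
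$$\begin{aligned}
P\psi_\sigma(0)&=0&&\text{in weights 6 to 9},\\
P\psi_\sigma(\Gamma(a))&=a\,tP\psi_\sigma(0)=0&&\text{in weights 6 to 8},\\
P\psi_\sigma(\Gamma(a)+\Gamma(a'))&=a\,tP\psi_\sigma(\Gamma(a'))+a'\,tP\psi_\sigma(\Gamma(a))-aa'\,t^2P\psi_\sigma(0)=0&&\text{in weights 6 and 7}.
\end{aligned}$$
The points $\Gamma(a)+\Gamma(a')$ fill $\overline{\mathcal O}_2$. So $\partial_y^i\partial_u^l\psi_\sigma=0$ on the convex set $\mathcal O_2$ whenever $i+2l\ge6$. On this set, $\psi_\sigma$ is therefore a polynomial of weight at most five.

Such polynomials form a space of dimension twelve. In addition, $P\psi_\sigma(0)=0$ for the seven independent polynomials $1,r,P_3,r^2,P_4,rP_3,P_5$. The five functions (6) satisfy these seven conditions by Section A.1, so they span the solutions. Letting $\sigma\to0$ shows that $\psi$ is almost everywhere on $\mathcal O_2$ a combination of (6).

**Extension to $\mathcal O_n$.** Subtract this combination, so that $\psi=0$ almost everywhere on $\mathcal O_2$. Take any $b_1,\dots,b_n\in C_c^\infty(\mathbb R)$ and an even density $b_0\in C_c^\infty(\mathbb R)$. Choose $a_i$ so that $\varphi_i=b_i+a_ib_0(\cdot-M^i)$ belongs to $\mathcal A$, and expand the product in (A.4).

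On the support of any term containing a translate of $b_0$, one coordinate dominates all the others as $M\to\infty$. Hence $y^2/u\to1$ there, and the term vanishes for large $M$. What remains is $\int\widetilde\psi(x)\prod_ib_i(x_i)\,dx=0$. Thus $\widetilde\psi=0$ almost everywhere. $\Box$

### A.3 Proof of Proposition 4.3

Fix $D$ and take any sequence in $\mathcal D_\kappa$. It suffices to argue along subsequences on which $\lambda_n\to\lambda$ and the law of $\Omega_g$ converges weakly to some $\nu$. This limit dominates $\kappa^{-1}$ times Lebesgue measure on $I$.

**Limits of sample averages.** Apply the Berry–Esseen and Chebyshev inequalities given $F_g$. They show that $(T_g,\widehat\Omega_g)$ converges in law to $(\sqrt{s+\lambda}\,Z,s)$, where $s\sim\nu$ is independent of $Z$. All moments are bounded, by Assumption E and the Rosenthal inequality. Averages of polynomials in $(T_g,\widehat\Omega_g)$ with convergent coefficients therefore obey the law of large numbers and the Lyapunov central limit theorem.

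In particular, $\overline T=G^{-1}\sum_gT_g$ is $O_{\mathbb P}(G^{-1/2})$. So is $\widehat\lambda-\lambda_n$, because $\mathbb E(T_g^2-\widehat\Omega_g)=\lambda_n$ exactly. The form $\mathcal V_k$ computed under $\nu$ is positive definite on polynomials of degree at most $D$. Hence $\widehat w$ converges in probability to its constrained minimiser $w_*$. Both $\widehat V_k$ and $V_{k,D}$ converge to $\mathcal V_k(w_*)>0$.

**Expansion.** For a fixed $w\in\mathcal W_k$, the coefficients of $\psi_{k,w}^{[n]}$ converge to those of
$$\sum_{j\le J_k}\frac{c_j}{(2j+1)!}\,w^{(j)}(v)\,H_{2j+1}(y;v+\lambda).$$
Under the limit law, this polynomial has variance $\mathcal V_k(w)$. Its derivative in $y$ has mean $\int w\,d\nu$. Its derivative in $\lambda$ is odd in $y$ and has mean zero. Since $\widehat T_g=T_g-\overline T$, a Taylor expansion gives
$$\frac1{\sqrt G}\sum_g\psi^{[n]}_{k,w}(\widehat T_g,\widehat\Omega_g;\widehat\lambda)=\frac1{\sqrt G}\sum_g\psi^{[n]}_{k,w}(T_g,\widehat\Omega_g;\lambda_n)-\sqrt G\,\overline T\int w\,d\nu+o_{\mathbb P}(1).$$
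By (4) and Proposition 4.1, the first term on the right has mean $O(\sqrt G\,n^{-k-1/2})=o(1)$ if $k\le2$, and mean zero if $k=3$. It is therefore asymptotically $\mathcal N(0,\mathcal V_k(w))$.

All terms are linear in $w$, so the expansion can be applied to each monomial of $\widehat w$. Since $\sqrt N(\widehat\theta_{EW}-\theta)=\sqrt G\,\overline T$ and $\int w_*d\nu=1$,
$$\sqrt N(\widehat\theta_{(k)}-\theta)=\frac1{\sqrt G}\sum_g\psi^{[n]}_{k,w_*}(T_g,\widehat\Omega_g;\lambda_n)+o_{\mathbb P}(1).$$
This proves the result for each $D$, uniformly over $\mathcal D_\kappa$. A diagonal argument extends it to slowly diverging $D_n$. $\Box$

### A.4 Proof of Theorem 4.4

Part (ii) follows from Proposition 4.3, since $V_{k,D_n}\to V_k$ and $\ell$ is bounded and almost everywhere continuous.

For the lower bound, we construct for each $P^{\mathbf m}$ a perturbation of $\Pi$ whose score imposes the equation $P^{\mathbf m}\Psi=0$. We then project the score for $\theta$ off these scores.

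#### A.4.1 Error laws and a density expansion

Since $\mathbb Ee^{|Z|}<2.8$, we can fix $b>0$ with $b^2<\underline s$ and $e^{b/\sqrt{\underline s}}\,\mathbb Ee^{|Z|}\le3$. Let $\mathcal R$ be the set of laws on $[-b,b]$ with mean zero and variance $b^2/3$. For $s\in I$ and $R\in\mathcal R$, put
$$F_{s,R}=\mathcal N(0,s-b^2/3)*R,\qquad F_{s,0}=\mathcal N(0,s).$$
These laws have variance $s$ and satisfy Assumption E. The cumulants $\gamma_j$, $j\ge3$, of $F_{s,R}$ are those of $R$. Write $\gamma^{\mathbf m}=\prod_j\gamma_j^{m_j}$, and say that this monomial has order $|\mathbf m|$.

Perturbing the uniform density by Legendre polynomials of degrees 3 to 7 shows that $(\gamma_3,\dots,\gamma_7)$ covers an open set as $R$ varies. The monomials of order at most five are thus linearly independent on $\mathcal R$. So there are a finite set $\mathcal R_0\subset\mathcal R$ and signed measures $\Lambda_{\mathbf m}$ on it such that
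$$\int\gamma^{\mathbf m'}d\Lambda_{\mathbf m}=\mathbf m!\;\mathbb I(\mathbf m'=\mathbf m)\qquad\text{for }|\mathbf m|,|\mathbf m'|\le5.\tag{A.5}$$

Let $q_{n,s,R}$ be the density of $(Y,U)$ under $F_{s,R}$. For $a\in C_c^\infty(I)$ and $P^{\mathbf m}=\sum\pi_{il}t^ir^l$, define
$$q_n[a,R]=\int a(s)\,q_{n,s,R}\,ds,\qquad d_{a,\mathbf m}(y,u)=\sum_{i,l}\pi_{il}(-1)^la^{(l)}(u)\,(-\partial_y)^i\phi_u(y).$$

**Lemma A.1.** *Let $a\in C_c^\infty(I)$ and $R\in\mathcal R\cup\{0\}$. For every $J$,*
$$\Big\|q_n[a,R]-\sum_{j\le J}\varepsilon^jq^{(j)}\Big\|_\infty=O(\varepsilon^{J/2}).$$
*Each $q^{(j)}$ is a finite sum of terms $\beta(u)\partial_y^i\phi_u(y)$ with $\beta\in C_c^\infty(I)$. It depends on $R$ as a polynomial in the cumulants, of the form*
$$q^{(j)}=\sum_{|\mathbf m|=j}\frac{\gamma^{\mathbf m}}{\mathbf m!}\,d_{a,\mathbf m}+\text{monomials of order less than }j .$$

*Proof.* We use the Fourier method for Edgeworth expansions (Bhattacharya and Ranga Rao, 1976), together with an integration by parts in $s$. Write $e=\sigma Z+W$, where $W\sim R$, or $W=0$ if $R=0$. Put $\varphi_s(\zeta)=\mathbb E\exp\{\mathrm i\zeta_1e+\mathrm i\zeta_2(e^2-s)\}$. The Fourier transform of $q_n[a,R]$ is
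$$\widehat q_n(\xi,\omega)=\int a(s)\,\mathrm e^{\mathrm i\omega s}\varphi_s(\varepsilon z)^n\,ds,\qquad z=(\xi,\varepsilon\omega).$$

*Decay.* We claim that, for every $B$, all $l\le B$ and all large $n$,
$$|\partial_s^l\{\varphi_s(\varepsilon z)^n\}|\le C(1+|z|)^{-B}\quad\text{uniformly in }s\in I.\tag{A.6}$$

The function $\log\varphi_s(\zeta)$ is smooth in $(s,\zeta)$ near $\zeta=0$. It vanishes with its gradient in $\zeta$ at $\zeta=0$, for every $s$. The covariance matrix of $(e,e^2)$ is nonsingular. So, for $|\varepsilon z|\le c_*$ with $c_*$ small,
$$|\partial_s^l\,n\log\varphi_s(\varepsilon z)|\le C|z|^2,\qquad \operatorname{Re}\,n\log\varphi_s(\varepsilon z)\le-c|z|^2.$$
This gives (A.6) in that range.

For the other range, a Gaussian integral shows that the conditional characteristic function given $W$ has modulus
$$(1+4\sigma^4\zeta_2^2)^{-1/4}\exp\Big\{-\frac{\sigma^2(\zeta_1+2\zeta_2W)^2}{2(1+4\sigma^4\zeta_2^2)}\Big\}.$$
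As $W$ is bounded, $|\varphi_s(\zeta)|\le C(1+|\zeta|)^{-1/2}$. Also, $|\varphi_s(\zeta)|\le\varrho<1$ for $|\zeta|\ge c_*$. Since $|\partial_s^l\varphi_s(\zeta)|\le C(1+|\zeta|)^l$, the left side of (A.6) is at most $Cn^B\varrho^{\,n-5B}(1+|\varepsilon z|)^{-B}$ when $|\varepsilon z|\ge c_*$. This proves (A.6).

Integrating by parts in $s$ now gives
$$|\widehat q_n(\xi,\omega)|\le C(1+|\xi|)^{-B}(1+|\omega|)^{-B}.\tag{A.7}$$

*Expansion.* Suppose that $\rho:=1+|\xi|+|\omega|\le\varepsilon^{-1/6}$. For $0\le x\le\varepsilon$, put
$$K(x)=\log\mathbb E\exp(\mathrm ix\xi e+\mathrm ix^2\omega e^2),\qquad L(x)=\frac{K(x)}{x^2}=\int_0^1(1-v)K''(vx)\,dv .$$
Then $\widehat q_n=\int a(s)\exp\{L(\varepsilon)\}ds$. The expectation is uniformly close to one, so $|K^{(j)}|\le C\rho^j$ and $|L^{(j)}|\le C\rho^{j+2}$. Also, $\operatorname{Re}L\le0$. Hence the $j$th derivative of $\exp L$ is bounded by $C\rho^{3j}$.

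With $t=\mathrm i\xi$ and $r=\mathrm i\omega-\xi^2/2$, Taylor's formula gives
$$\exp L(\varepsilon)=\mathrm e^{sr}\sum_{j\le J}\varepsilon^jE_j+O(\varepsilon^{J+1}\rho^{3J+3}),$$
where the $E_j$ are defined by the formal series
$$\sum_jx^jE_j=\exp\Big\{x^{-2}\log\Big(1+\sum_{j\ge2}x^j\mu_jP_j\Big)-sr\Big\}.$$
The remainder has integral $O(\varepsilon^{J/2})$ over $\{\rho\le\varepsilon^{-1/6}\}$.

Each $E_j$ is a polynomial in $s$, $t$, $r$ and the cumulants. For $j\ge3$, $\mu_j$ equals $\gamma_j$ plus monomials of order at most $j-4$. Inside the braces, a product $\mu_{j_1}\cdots\mu_{j_m}$ carries the power $x^{\sum j_i-2}$ and has order at most $\sum j_i-2m$. So the coefficient of $x^j$ inside the braces is $\gamma_{j+2}P_{j+2}$ plus monomials of order less than $j$. It follows that
$$E_j=\sum_{|\mathbf m|=j}\gamma^{\mathbf m}P^{\mathbf m}/\mathbf m!+\text{monomials of order less than }j.$$

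Finally, for $\beta\in C_c^\infty(I)$, the function $\int\beta(s)\,t^ir^l\mathrm e^{sr}ds$ is the Fourier transform of $(-1)^l\beta^{(l)}(u)(-\partial_y)^i\phi_u(y)$. This identifies the $q^{(j)}$. Their transforms decrease rapidly. Together with (A.7), this shows that the region $\rho>\varepsilon^{-1/6}$ contributes less than any power of $\varepsilon$. Fourier inversion ends the proof. $\Box$

#### A.4.2 Nuisance scores

Let $0\le j_*\le5$ be such that $G/n^{j_*}\to\infty$. Take finitely many pairs $(a_i,\mathbf m_i)$ with $a_i\in C_c^\infty(I)$ and $|\mathbf m_i|\le j_*$. Require $\int a_i=0$ if $\mathbf m_i=0$. Put $\eta_n=\max\{(n^{j_*}/G)^{1/4},1/n\}$, which tends to zero.

Under the law $\Pi_n$, draw $s$ from $f$. With probability $1-\eta_n$, use $F_{s,0}$. Otherwise use $F_{s,R}$, with $R$ uniform on $\mathcal R_0$. Define the signed measure
$$\Delta_n=\sum_i\varepsilon^{-|\mathbf m_i|}\,a_i(s)ds\otimes\Lambda_{\mathbf m_i}.$$
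It has total mass zero, and $|\Delta_n|\le Cn^{j_*/2}\eta_n^{-1}\Pi_n$.

For fixed $h\ne0$, put $\tau=h/\sqrt G$. Then $|\tau\Delta_n|\le o(1)\Pi_n$, so $\Pi_n+\tau\Delta_n$ is a probability law for large $n$. By (A.5), its variance density is exactly $f$ if no $\mathbf m_i$ is zero.

Write the density of $(T,\widehat\Omega)$ under $\Pi_n+\tau\Delta_n$ as $p_n+\tau d_n$. With $*$ denoting convolution in $y$, put
$$p(y,v)=f(v)\phi_{v+\lambda}(y),\qquad d=\sum_id_{a_i,\mathbf m_i}*\phi_\lambda .$$
The convolution is omitted when $\lambda=0$, and $0/0$ is read as $0$.

**Lemma A.2.** *In $L^2(\mathbb R^2)$, $\sqrt{p_n}\to\sqrt p$ and $d_n/\sqrt{p_n}\to d/\sqrt p$.*

*Proof.* First take $\lambda=0$ and work with the densities of $(Y,U)$, keeping the same notation.

For $a_0\in C_c^\infty(I)$ with $0\le a_0\le f$, Lemma A.1 gives $p_n\ge(1-\eta_n)q_n[a_0,0]\to a_0(u)\phi_u(y)$. Hence $\liminf p_n\ge p$ almost everywhere. Scheffé's argument then gives $p_n\to p$ in $L^1$, which is the first claim.

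Let $I_0$ be a compact interval in the interior of $I$, whose own interior contains the supports of the $a_i$. Put $A_n=\{|y|\le M\sqrt{\log n},\ u\in I_0\}$. Under $F_{s,R}$, the variable $Y$ is sub-Gaussian and $\sqrt n(U-s)$ has bounded moments of all orders. For large $M$, and $s$ in those supports, $A_n^c$ therefore has probability $O(n^{-7})$. Since $|d_n|\le Cn^{7/2}p_n$ and $|\Delta_n|$ has mass $O(n^{5/2})$,
$$\int_{A_n^c}\frac{d_n^2}{p_n}\le Cn^{7/2}\int_{A_n^c}|d_n|=O(n^{7/2+5/2-7})\to0 .$$

On $A_n$, $\phi_u(y)$ is bounded below by a fixed power of $\varepsilon$. Apply Lemma A.1 with $J$ large. By (A.5), integration against $\Lambda_{\mathbf m_i}$ cancels the terms $q^{(j)}$ with $j<|\mathbf m_i|$, and turns the term $j=|\mathbf m_i|$ into $d_{a_i,\mathbf m_i}$. Choosing $a_0$ positive on $I_0$, we obtain on $A_n$
$$|d_n-d|\le C\varepsilon(1+|y|)^C\phi_u(y),\qquad p_n\ge c\,\phi_u(y).$$
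Dominated convergence now gives the second claim.

Next pass from $(Y,U)$ to $(Y,\widehat\Omega)$. By (1), both $\sqrt{p_n}$ and $d_n/\sqrt{p_n}$ are transformed by the map
$$\varphi\mapsto(1-1/n)^{1/2}\,\varphi\big(y,\,v+(y^2-v)/n\big).$$
This is an isometry of $L^2$ that converges strongly to the identity, so the limits are unchanged.

Finally, let $\lambda>0$. The $L^1$ convergence of $p_n$ and $d_n$ is preserved by convolution. The Cauchy–Schwarz inequality gives
$$\frac{(d_n*\phi_\lambda)^2}{p_n*\phi_\lambda}\le\frac{d_n^2}{p_n}*\phi_\lambda .$$
The right side converges in $L^1$ to a function that vanishes outside $\mathbb R\times I$. Generalised dominated convergence ends the proof. $\Box$

Since $|\tau d_n|\le o(1)p_n$, Lemma A.2 implies
$$\tau^{-1}\big(\sqrt{p_n+\tau d_n}-\sqrt{p_n}\big)\to d/(2\sqrt p)\quad\text{in }L^2.\tag{A.8}$$

#### A.4.3 Scores for $\theta$ and $\lambda$

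Consider two operators $\mathcal T_\tau$ on densities, each with a score $\dot\ell$.

- For estimation, $\mathcal T_\tau$ shifts $y$ by $\tau$, and $\dot\ell=y/(v+\lambda)$.
- For testing, $\lambda=0$ and $\tau>0$. The operator $\mathcal T_\tau$ is convolution with $\phi_\tau$, and $\dot\ell=(y^2-v)/(2v^2)$.

**Lemma A.3.** *Let $\widetilde p_n$ be $p_n$ or $p_n+\tau d_n$. For both operators, $\tau^{-1}(\sqrt{\mathcal T_\tau\widetilde p_n}-\sqrt{\widetilde p_n})\to\frac12\dot\ell\sqrt p$ in $L^2$.*

*Proof.* Call the left side $z_n$. Given $(s,R)$, write $e_i=\sigma Z_i+W_i$. The mean of the $Z_i$ is independent of the pair formed by $\widehat\Omega$ and the $W_i$. Hence $T$ contains an additive normal component that is independent of the rest of the report. Its variance is always at least $\underline s-b^2/3$. It can be taken equal to $s+\lambda$ when $R=0$, which has probability $1-\eta_n$.

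Squared Hellinger distance is jointly convex and decreases under Markov kernels. The Fisher information of $\mathcal N(0,x)$ is $1/x$ for the mean and $1/(2x^2)$ for the variance. It follows that
$$\limsup\|z_n\|_2^2\le\frac14\int\dot\ell^2p .$$

For $\varphi\in C_c^\infty(\mathbb R^2)$, moving $\mathcal T_\tau$ onto $\varphi$ gives
$$\int\varphi\,z_n\big(\sqrt{\mathcal T_\tau\widetilde p_n}+\sqrt{\widetilde p_n}\big)=\tau^{-1}\int\varphi\,(\mathcal T_\tau\widetilde p_n-\widetilde p_n)\to\int\varphi\,\dot\ell\,p .$$
So every weak limit of $z_n$ equals $\frac12\dot\ell\sqrt p$ on $\{p>0\}$. The norm bound forces it to vanish elsewhere, and makes the convergence strong. $\Box$

#### A.4.4 Local asymptotic normality

Take $j_*=\max(2k-1,0)$, and use only pairs with $\mathbf m_i\ne0$. Consider the submodel with $\theta=h/\sqrt N$ and $\Pi=\Pi_n+\tau\Delta_n$. For each $h$, it lies in $\mathcal D_\kappa(f,\lambda)$ for large $n$.

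The density of $(\sqrt n\,\widehat\theta_g,\widehat\Omega_g)$ is $p_{n,h}=\mathcal T_\tau(p_n+\tau d_n)$, which is positive on $\mathbb R\times(0,\infty)$. Put $\Xi_h=\sqrt{p_{n,h}/p_n}-1$. By (A.8) and Lemma A.3,
$$\sqrt G\,\Xi_h\sqrt{p_n}\to\frac h2(\dot\ell+d/p)\sqrt p\quad\text{in }L^2.\tag{A.9}$$
Let $\mathcal I=\int(\dot\ell+d/p)^2p$. It is positive, because $\int y\dot\ell p=1$ and $\int y\,d=0$.

With expectations taken under $p_n$, we have $\mathbb E\,\Xi_h=-\frac12\mathbb E\,\Xi_h^2$. By (A.9),
$$G\,\mathbb E\,\Xi_h^2\to h^2\mathcal I/4,\qquad G\,\mathbb E(\Xi_h-h\Xi_1)^2\to0 .$$
For each $c>0$, the event $\{|\Xi_h|>c\}$ has vanishing probability under $p_n$, and hence under $p$. So (A.9) also gives the Lindeberg condition $G\,\mathbb E[\Xi_h^2\,\mathbb I(|\Xi_h|>c)]\to0$.

Expanding the logarithm, the log-likelihood ratio of the $G$ reports is
$$2\sum_g\log(1+\Xi_{h,g})=hZ_n-\frac{h^2}2\mathcal I+o_{\mathbb P}(1),$$
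where $Z_n=2\sum_g(\Xi_{1,g}-\mathbb E\,\Xi_1)$ converges in law to $\mathcal N(0,\mathcal I)$.

Under such an expansion, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that any estimators $\check h_n$ satisfy
$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}\ \mathbb E_h\,\ell(\check h_n-h)\ge\mathbb E\,\ell(\mathcal I^{-1/2}Z).$$
Taking $\check h_n=\sqrt N\check\theta$ gives $\liminf R_n(f,\lambda)\ge\mathbb E\,\ell(\mathcal I^{-1/2}Z)$. The right side is continuous and nonincreasing in $\mathcal I$. It remains to show that $\inf_d\mathcal I\le1/V_k$.

#### A.4.5 The least favourable direction

The admissible scores $d/p$ form a linear subspace of $L^2(p)$. Let $\psi$ be the projection of $\dot\ell$ on its orthogonal complement. Then
$$\inf_d\mathcal I=\|\psi\|^2=\langle\psi,\dot\ell\rangle.$$
Expand $\psi(y,v)=\sum_i\Psi_i(v)H_i(y;v+\lambda)/i!$ and put $w=\Psi_1$. Orthogonality of the Hermite polynomials gives
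$$\|\psi\|^2=\sum_i\frac1{i!}\int(s+\lambda)^i\Psi_i^2f,\qquad\langle\psi,\dot\ell\rangle=\int wf.\tag{A.10}$$
In particular, each $\Psi_i$ is in $L^2(I)$. For every $a\in C_c^\infty(I)$ and $1\le|\mathbf m|\le j_*$,
$$0=\int\psi\,(d_{a,\mathbf m}*\phi_\lambda)=\sum_{i,l}\pi_{il}(-1)^l\int a^{(l)}\Psi_i .$$
This means that $P^{\mathbf m}\Psi=0$ in the sense of distributions.

By (A.1), $\Psi_{2j+1}=c_jw^{(j)}$ for $j\le J_k$. So $w$ belongs to the Sobolev space $H^{J_k}(I)$. If $k=3$, it also satisfies $w'''=0$. Polynomials are dense in $H^{J_k}(I)$, and $\mathcal V_k$ is continuous on this space. Hence (3) and (A.10) give
$$\|\psi\|^2\ge\mathcal V_k(w)\ge V_k\Big(\int wf\Big)^2=V_k\|\psi\|^4 .$$
Therefore $\inf_d\mathcal I\le1/V_k$, which proves (i).

#### A.4.6 Unspecified heterogeneity

Over the enlarged class, $\sqrt N(\widehat\theta_{EW}-\theta)$ is uniformly asymptotically $\mathcal N(0,V_{EW})$, by the Lyapunov theorem. This gives the upper bound in (iii).

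For the lower bound, also give $\sqrt n\,\delta_g$ the density $(1+\tau\varphi)\phi_\lambda$. Here $\varphi$ is bounded and orthogonal to $1,y,y^2$ in $L^2(\phi_\lambda)$. This adds to $d_n$ a term $d_n'$ with $|d_n'|\le Cp_n$. This term converges in $L^1$ to $d'=f(v)\,\phi_v*(\varphi\phi_\lambda)$, so Lemma A.2 extends to $d_n+d_n'$ by dominated convergence. The proof of Lemma A.3 is unchanged, because the new law is a mixture with weight $1-o(1)$ on $\mathcal N(0,\lambda)$. Thus $d'/p$ is a further nuisance score.

The map $\varphi\mapsto d'/p$ is a conditional expectation, so it is continuous in $L^2$. Bounded functions are dense in the orthogonal complement of $1,y,y^2$. The projection $\psi$ is therefore also orthogonal to the scores obtained from $\varphi\phi_\lambda=(-\partial_y)^i\phi_\lambda$ with $i=3,5$. This gives $\int\Psi_3f=\int\Psi_5f=0$.

We already know that $w$ is quadratic, with $\Psi_5=10w''$ and $\Psi_3=3w'$. It follows that $w$ is constant. Then (A.10) gives $\|\psi\|^2\ge V_{EW}\|\psi\|^4$, which proves (iii). $\Box$

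### A.5 Proof of Proposition 4.5

**Strict inequalities.** The weak inequalities $V_0\le V_1\le V_2\le V_3\le V_{EW}$ are immediate. For $k\le2$, $\mathcal V_k$ is equivalent to the squared norm of $H^{J_k}(I)$, so $V_k$ is attained in that space.

The weight $w=1-x(s-\mathbb E\,\Omega_g)$ has $\mathcal V_3(w)=V_{EW}-2x\operatorname{Var}(\Omega_g)+O(x^2)$. Hence $V_3<V_{EW}$.

Suppose that $V_2=V_3$. Then a quadratic $w$ minimises $\mathcal V_2$ over $H^4(I)$ under the constraint. For all smooth $z$, the first-order condition is
$$\int\Big[(s+\lambda)wz+\frac32(s+\lambda)^3w'z'+\frac56(s+\lambda)^5w''z''\Big]f=V_2\int zf .$$
Taking $z=M^{-1}e^{-M(s-\underline s)}$ with $M\to\infty$ gives $w''=0$. Taking next $z=e^{-M(s-\underline s)}$ gives $w'=0$. So $V_3=V_{EW}$, a contradiction.

If $V_1=V_2$, the minimiser for $V_2$ is affine. If $V_0=V_1$, the minimiser for $V_1$ is constant. Either case implies $V_2=V_3$, which has just been excluded.

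**The constants.** The weight $w=V_0/(s+\lambda)$ gives $V_k\le C_kV_0$ for $k=1,2$, where $C_k=\sum_{j\le J_k}c_j^2(j!)^2/(2j+1)!$. Explicitly,
$$C_1=1+\frac32=\frac52,\qquad C_2=\frac52+\frac{10}3+\frac{45}7+\frac{729}{70}=\frac{2381}{105}.$$

For sharpness, take $\lambda=0$ and $f$ uniform on $[e^{-L},1]$, with $L\to\infty$. Then $V_0\sim1/L$. Write the minimiser for $V_k$ as $w(s)=v(\log s)/s$, and put $A_j=(\partial-1)\cdots(\partial-j)$. With norms and integrals of $v$ taken on $(-L,0)$,
$$\int s^{2j+1}(w^{(j)})^2ds=\|A_jv\|_2^2,\qquad\int v\to1,\qquad\|v\|_2^2=O(1/L).$$

Let $\beta\in C_c^\infty(-L,0)$ take values in $[0,1]$, equal one on $[-L+1,-1]$, and have derivatives bounded independently of $L$. The Cauchy–Schwarz inequality and integration by parts give
$$\sqrt L\,\|A_jv\|_2\ge\Big|\int\beta A_jv\Big|\ge j!\Big|\int v\Big|-C\|v\|_2=j!-o(1).$$
Hence $V_k/V_0\to C_k$. Finally, $V_3$ converges to the positive value of the three-dimensional problem on $[0,1]$. So $V_3/V_0\to\infty$. $\Box$

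### A.6 Proof of Theorem 4.6

**The power envelope.** Use Section A.4.2 with $\lambda=0$ and $j_*=2k$, now allowing $\mathbf m_i=0$. As the null, take homogeneity with $\Pi=\Pi_n-\tau\Delta_n$. Its variance density converges uniformly to $f$, so it satisfies Assumption V for large $n$. As the alternative, take $\Pi=\Pi_n$ and $n\Sigma=\tau=h/\sqrt G$. Set $\theta=0$ in both.

The two densities are $p_n-\tau d_n$ and $\mathcal T_\tau p_n$. By (A.8) and Lemma A.3,
$$\tau^{-1}\big(\sqrt{\mathcal T_\tau p_n}-\sqrt{p_n-\tau d_n}\big)\to\tfrac12(\dot\ell+d/p)\sqrt p\quad\text{in }L^2.$$
As in Section A.4.4, the log-likelihood ratio is asymptotically $\mathcal N(-h^2\mathcal I/2,h^2\mathcal I)$ under the null. The Neyman–Pearson lemma and Le Cam's third lemma then bound the limiting power by $\Phi(h\sqrt{\mathcal I}-q_\alpha)$.

Define $\psi$ and $\Psi$ as in Section A.4.5, and put $w=\Psi_2/2$. Then $\|\psi\|^2=\langle\psi,\dot\ell\rangle=\int wf$. The directions with $\mathbf m=0$ make $\Psi_0$ constant. By (A.2), $\Psi_6=-18w''$ if $k\ge1$, so that $w\in H^2(I)$. If $k=2$, then also $w''=0$. Keeping the term $i=2$ of the series in (A.10), and the term $i=6$ when $k\ge1$, gives
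$$\|\psi\|^2\ge\mathcal S_k(w)\ge S_k\|\psi\|^4.$$
Hence $\inf_d\mathcal I\le1/S_k$, which proves (i).

**Attainment.** Fix $D$, and argue as in Section A.3 along sequences with $\sqrt G\lambda_n\to h\ge0$. Under the limit law, $\chi_{k,w}$ has variance $\mathcal S_k(w)$. Its first derivative in $y$ has mean zero, and its second derivative has mean $2\int w\,d\nu$. Since $\partial_\lambda\chi^{[n]}=-\frac12\partial_y^2\chi^{[n]}$,
$$\frac1{\sqrt G}\sum_g\chi^{[n]}_{k,w}(\widehat T_g,\widehat\Omega_g;0)=\frac1{\sqrt G}\sum_g\chi^{[n]}_{k,w}(T_g,\widehat\Omega_g;\lambda_n)+h\int w\,d\nu+o_{\mathbb P}(1).$$
By (4) and Proposition 4.1, the first term on the right is asymptotically $\mathcal N(0,\mathcal S_k(w))$.

Let $S_{k,D}$ be the value of the problem restricted to degree at most $D$. Then $\widehat Q_k-hS_{k,D}^{-1/2}$ is asymptotically standard normal, uniformly over $\mathcal D_\kappa$ for bounded $h=\sqrt G\lambda$. The event $\widehat\lambda\ge G^{-1/4}$ has vanishing probability. Letting $D$ diverge slowly proves (ii).

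**Strict inequalities.** Suppose that $S_0=S_1$ or $S_1=S_2$. In either case, the constrained minimiser $w$ of $\mathcal S_1$ over $H^2(I)$ is affine. Its first-order condition then reads $\int2s^2wzf=S_1\int zf$ for all smooth $z$. So $w$ is proportional to $s^{-2}$, which is not affine. This contradiction proves (iii). $\Box$
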